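# A Short Proof That Skill Learning Finds the Optimal Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does maximizing mutual information prepare an agent for the worst possible task? Eysenbach, Salakhutdinov and Levine gave an answer: the average state distribution of the learned skills minimizes worst-case KL-regularized regret, and the minimum equals the maximal mutual information. Their argument solves two variational problems and then cites the redundancy–capacity theorem. In this work, we give a self-contained proof that solves neither problem. One test reward gives a lower bound. One test policy, combined with a classical mixing step on a finite simplex, gives an upper bound. The theorem then follows from a single chain of inequalities, with no derivatives, multipliers or minimax theorem. Our proof also respects the requirement that the adapted state distribution be feasible, which the original calculation drops.

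## 1 Introduction

A reinforcement learning (RL) agent can practice in an environment before it is told what to do there. A common form of practice is to learn a collection of policies, or *skills*, by maximizing the mutual information between the skill and the states it visits [2, 3]. This objective makes no mention of rewards, so its value for later tasks needs an explanation. The main theorem of Eysenbach, Salakhutdinov and Levine [1, Theorem 4.1] supplies one in the form of a game. The agent picks an initial state distribution, and an adversary picks a reward. The agent then adapts, paying both for its regret and for how far it moves. The theorem says that the best opening move is the average state distribution of the skills.

The proof in [1] works backward through this game. It computes the agent's best response, then the adversary's best response, and recognizes what remains as a known problem from source coding. The first of these computations has a gap: the dynamics may not allow the response that it finds.

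In this paper, we show that neither best response is needed. The agent can always adapt all the way to a reward-maximizing policy, and the adversary can always use the log-likelihood ratio of a skill as its reward. These two choices already determine the value of the game.

Our main contribution is the resulting proof, which consists of two short lemmas. It covers the theorem with its feasibility constraint, allows states of probability zero, and establishes that the optimal initialization exists and is unique. It takes no lemma from [1] and cites no theorem about channel capacity.

## 2 Prior Work

The closest work is [1], whose Appendix A.5 contains the only earlier proof of this theorem that we know. We borrow its log-ratio reward, but only evaluate that reward rather than derive it. Later analyses of skill learning use the same geometry with other notions of adaptation. Yang et al. [4] study adaptation from an individual skill. Ji et al. [5] describe empowerment as the KL radius of the feasible set and study rewards drawn from a prior. Whereas those works change the question, we keep the original question and shorten the answer.

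The last step in [1] is the redundancy–capacity theorem, which equates channel capacity with a KL radius [6, 7, 8], [9, Theorem 13.1.1]; see [10] for its history. It can be proved from optimality conditions [6] or from Sion's minimax theorem [11]. The shortest proof we know mixes a small amount of a new input into an optimal input distribution, as presented by Polyanskiy and Wu [12]. The mixing step in our Lemma 5.2 is this classical argument, written out in the finite case.

Our remaining ingredients are also standard. Equation (2) below is known as the compensation identity, or golden formula [12]. Our use of (1) in Lemma 5.1 is the elementary half of the Gibbs, or Donsker–Varadhan, variational principle. What we add is a way of combining these ingredients that removes the other steps of the earlier proof.

## 3 Preliminaries

We consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$, initial distribution $p_0$ and discount $\gamma\in[0,1)$. A stationary Markov policy $z$ has the state marginal
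$$\rho_z(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_z(s_t=s).$$
Its normalized return under a reward $r\in\mathbb R^{\mathcal S}$ is $\mathbb E_{\rho_z}[r]$. Let $\mathcal C$ be the set of all state marginals.

We use only one property of MDPs, namely that $\mathcal C$ is a polytope [13, Section 6.9]. That is, there is a **finite** set $V$ of policies such that $\mathcal C$ is the convex hull of $\{\rho_v:v\in V\}$. Appendix A.1 recalls the standard argument.

### 3.1 Skill Learning

Following [1], we model a skill learning algorithm as choosing a probability distribution $p$ over all policies. Its average state marginal and its mutual information $I(s;z)$ are
$$\rho_p=\mathbb E_{z\sim p}[\rho_z],\qquad I(p)=\mathbb E_{z\sim p}\,D(\rho_z\|\rho_p)=H(\rho_p)-\mathbb E_{z\sim p}H(\rho_z).$$
Here $H$ is entropy and
$$D(\mu\|\nu)=\sum_{s:\,\mu(s)>0}\mu(s)\log\frac{\mu(s)}{\nu(s)},$$
where a term with $\nu(s)=0$ equals $+\infty$. We allow $\nu$ to be any nonnegative vector. Note that $\rho_p\in\mathcal C$ and that $I(p)$ is finite.

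### 3.2 Two Properties of the Divergence

First, applying $\log x\le x-1$ to each ratio $\nu(s)/\mu(s)$ gives, for every distribution $\mu$,
$$D(\mu\|\nu)\ \ge\ 1-\sum_s\nu(s),\qquad\text{with equality only if }\nu=\mu. \tag{1}$$
In particular, the divergence between distinct distributions is positive.

Second, averaging $\log\frac{\rho_z}{\rho}=\log\frac{\rho_z}{\rho_p}+\log\frac{\rho_p}{\rho}$ over $z\sim p$ and $s\sim\rho_z$ gives, for every distribution $\rho$,
$$\mathbb E_{z\sim p}\,D(\rho_z\|\rho)=I(p)+D(\rho_p\|\rho). \tag{2}$$
If $\rho(s)=0<\rho_p(s)$ for some $s$, both sides are $+\infty$.

## 4 Overview of Main Results

An agent starts from $\rho\in\mathcal C$, observes a reward $r$, and adapts to some $\mu\in\mathcal C$. The adaptation objective of [1] and its worst-case value are
$$A(\rho,r)=\min_{\mu\in\mathcal C}\Big\{\underbrace{\max_{\rho^+\in\mathcal C}\mathbb E_{\rho^+}[r]-\mathbb E_\mu[r]}_{\text{regret}}+D(\mu\|\rho)\Big\},\qquad W(\rho)=\sup_{r\in\mathbb R^{\mathcal S}}A(\rho,r). \tag{3}$$

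**Theorem 4.1** (Eysenbach, Salakhutdinov and Levine [1]). *We have*
$$\min_{\rho\in\mathcal C}W(\rho)=\max_p I(p),$$
*and both extrema are attained. The minimizing initialization is unique, and it equals $\mathbb E_{z\sim p^*}[\rho_z]$ for every maximizer $p^*$ of $I$.*

The statement in [1] writes a maximum over rewards. This must be read as a supremum, because a worst reward need not exist (Appendix A.2).

## 5 The Adaptation Game in Two Inequalities

We first bound $W$ from below at every initialization. We then bound it from above at one initialization and combine the two bounds.

### 5.1 How Much Cost Can the Adversary Force?

Suppose that the adversary picks a skill $z$ and announces the reward $\log(\rho_z/\rho)$. Whatever the agent then earns by adapting, it pays at least as much in divergence. Meanwhile, the skill itself earns $D(\rho_z\|\rho)$. Adding a small constant inside the ratio keeps this reward finite.

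**Lemma 5.1.** *For every $\rho\in\mathcal C$ and every distribution $p$ over policies,*
$$I(p)+D(\rho_p\|\rho)\le W(\rho).$$

*Proof.* Fix a policy $z$ and $\varepsilon>0$, and let $r=\log\frac{\rho_z+\varepsilon}{\rho+\varepsilon}$. Then $\rho e^r\le\rho_z+\varepsilon$ at every state. By (1), every $\mu\in\mathcal C$ satisfies
$$D(\mu\|\rho)-\mathbb E_\mu[r]=D(\mu\|\rho e^r)\ge-\varepsilon|\mathcal S|.$$
Taking $\rho^+=\rho_z$ in (3) gives $W(\rho)\ge\mathbb E_{\rho_z}[r]-\varepsilon|\mathcal S|$. As $\varepsilon\to0$, the right side tends term by term to $D(\rho_z\|\rho)$, which may be $+\infty$. Average over $z\sim p$ and apply (2). ∎

### 5.2 How Much Does the Agent Have to Pay?

The agent can avoid all regret by moving to a reward-maximizing policy. If this move cost more than the current mutual information, then giving that policy a little more weight as a skill would increase the mutual information.

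Let $p^\circ$ maximize $I$ among distributions on the finite set $V$. It exists because the entropy formula makes $I$ continuous on this simplex. Write $\rho^\circ=\rho_{p^\circ}$.

**Lemma 5.2.** $W(\rho^\circ)\le I(p^\circ)$.

*Proof.* Fix $r$. The return is linear on $\mathcal C$, so some $v\in V$ maximizes it. Taking $\mu=\rho_v$ in (3) gives $A(\rho^\circ,r)\le D(\rho_v\|\rho^\circ)$.

For $0<\varepsilon<1$, let $p_\varepsilon=(1-\varepsilon)p^\circ+\varepsilon\delta_v$. This distribution on $V$ has average marginal $\sigma_\varepsilon=(1-\varepsilon)\rho^\circ+\varepsilon\rho_v$, so
$$
\begin{aligned}
I(p^\circ)\ge I(p_\varepsilon)&=(1-\varepsilon)\,\mathbb E_{z\sim p^\circ}D(\rho_z\|\sigma_\varepsilon)+\varepsilon D(\rho_v\|\sigma_\varepsilon)\\
&\ge(1-\varepsilon)\,I(p^\circ)+\varepsilon D(\rho_v\|\sigma_\varepsilon),
\end{aligned}
$$
where the last step uses (2) and (1). Hence $D(\rho_v\|\sigma_\varepsilon)\le I(p^\circ)$. Letting $\varepsilon\to0$ term by term gives $D(\rho_v\|\rho^\circ)\le I(p^\circ)$. ∎

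### 5.3 The Optimal Initialization

*Proof of Theorem 4.1.* For every distribution $p$ over policies and every $\rho\in\mathcal C$, the two lemmas give
$$I(p)+D(\rho_p\|\rho^\circ)\ \le\ W(\rho^\circ)\ \le\ I(p^\circ)\ \le\ I(p^\circ)+D(\rho^\circ\|\rho)\ \le\ W(\rho).$$
Setting $\rho=\rho^\circ$ shows that $W(\rho^\circ)=I(p^\circ)$. The left end of the chain shows that $p^\circ$ maximizes $I$ among all $p$, and that every maximizer $p^*$ has $\rho_{p^*}=\rho^\circ$. The right end shows that $\rho^\circ$ is the unique minimizer of $W$. ∎

### 5.4 What Makes This Proof Simpler?

A fair comparison must count the work inside citations. We therefore compare against the argument of [1] with its cited theorem replaced by the shortest proof of it that we know, the one in [12].

| Step | Argument of [1], completed by [12] | This paper |
|---|---|---|
| Agent's problem | Solve by calculus of variations, then substitute to obtain a log-partition function | Try $\mu=\rho_v$ |
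| Adversary's problem | Exchange two maxima, solve a second variational problem, and substitute again | Try the log-ratio reward |
| Constraint $\mu\in\mathcal C$ | Dropped, so a further argument is needed | Holds by construction |
| Maximizer of $I$ over a continuum of policies | Needs compactness of a space of measures, or a separate reduction to vertices | Follows from the final chain |
| Identity (2) and the mixing step | Needed | Needed |

The fourth row disappears because Lemma 5.1 is used twice. With $p=p^\circ$, it shows that no initialization beats $\rho^\circ$. With $\rho=\rho^\circ$, it shows that no skill distribution beats $p^\circ$. We therefore need neither convexity of the divergence nor a lemma placing skills at vertices.

The third row concerns correctness as well as length. The calculation in [1] takes $\mu\propto\rho e^r$, which is the minimizer over the whole probability simplex. This distribution can lie outside $\mathcal C$, so the resulting formula is in general only a lower bound on $A$ (Appendix A.2). Lemma 5.2 supplies the upper bound for the objective as stated.

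### 5.5 Limitations of Analysis

Our proof inherits the model of [1], in which the state and action sets are finite, every policy is available as a skill, and adaptation acts directly on state marginals. It gives no guarantee for restricted policy classes or for adaptation from samples. We also do not claim a new proof of the redundancy–capacity theorem itself. The simplification is that its finite mixing step, together with two test choices, proves the entire adaptation theorem.

## 6 Conclusion

We have proved that mutual information skill learning finds the optimal initialization, without computing a best response for either player. Every skill distribution supplies rewards that force a worst-case cost of at least its mutual information. Conversely, any reward that costs more than this at the skills' own average marginal points to a policy that would improve the skills. At a maximizer of mutual information, the two bounds meet.

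## A Proofs and Additional Analysis

### A.1 The Feasible Set Is a Polytope

Let $P(s'\mid s,a)$ denote the dynamics. Let $X$ be the set of nonnegative vectors $x\in\mathbb R^{\mathcal S\times\mathcal A}$ satisfying
$$\sum_a x(s',a)=(1-\gamma)p_0(s')+\gamma\sum_{s,a}P(s'\mid s,a)\,x(s,a)\qquad\text{for all }s'.$$
Summing over $s'$ shows that each $x\in X$ has total mass one. Thus $X$ is a bounded polyhedron, and so it is the convex hull of finitely many points.

Let $P_z$ be the state transition matrix of a policy $z$. Since $\gamma<1$, the marginal $\rho_z$ is the unique solution of $m=(1-\gamma)p_0+\gamma P_z^\top m$. It follows that $x(s,a)=\rho_z(s)z(a\mid s)$ belongs to $X$.

Conversely, given $x\in X$, set $m(s)=\sum_a x(s,a)$ and $z(a\mid s)=x(s,a)/m(s)$, choosing $z(\cdot\mid s)$ arbitrarily where $m(s)=0$. Then $m$ solves the same equation, so $m=\rho_z$. Hence $\mathcal C$ is the image of $X$ under the linear map $x\mapsto m$. We can take $V$ to contain one such policy for each vertex of $X$.

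### A.2 An Example with Three States

This example supports two remarks in the main text and is not used in the proof. Take states $\{0,1,2\}$ and $\gamma=\frac12$. The agent starts at state $0$, where action $i\in\{1,2\}$ leads to the absorbing state $i$. Then
$$\mathcal C=\Big\{\mu_t=\big(\tfrac12,\tfrac t2,\tfrac{1-t}2\big):0\le t\le1\Big\}.$$
Weights $(t,1-t)$ on the two endpoints give mutual information $h(t)/2$, where $h$ is binary entropy. Thus $\rho^\circ=(\frac12,\frac14,\frac14)$ and $W(\rho^\circ)=\frac12\log2$.

By symmetry, assume that $\Delta=r(1)-r(2)\ge0$. Adapting to $\mu_t$ incurs regret $(1-t)\Delta/2$ and divergence $(\log2-h(t))/2$. Minimizing over $t$ gives
$$A(\rho^\circ,r)=\tfrac12\log2-\tfrac12\log\big(1+e^{-\Delta}\big).$$

**A worst reward need not exist.** The value above is strictly smaller than $W(\rho^\circ)$ for every real reward, so the supremum in (3) is not attained.

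In any MDP where $p_0$ has full support, the supremum is attained at every $\rho\in\mathcal C$. Indeed, the first step of Lemma 5.2 gives $W(\rho)\le\max_{v\in V}D(\rho_v\|\rho)$. All marginals are then positive, so the reward of Lemma 5.1 is finite at $\varepsilon=0$. For a maximizing $v$, that reward achieves the bound.

**The tilted distribution need not be feasible.** For $r=(1,0,0)$ we have $\Delta=0$, so $A(\rho^\circ,r)=0$. The distribution proportional to $\rho^\circ e^r$ puts mass $e/(1+e)\neq\frac12$ on state $0$, so it lies outside $\mathcal C$. The closed form used in [1] gives
$$\max_{\rho^+\in\mathcal C}\mathbb E_{\rho^+}[r]-\log\mathbb E_{\rho^\circ}[e^r]=\tfrac12-\log\tfrac{1+e}{2}<0,$$
which is strictly below the adaptation objective.
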